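# Adaptive Step Sizes Do Not Beat Tuned Random Schedules in the Dimension-Free Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Idealized step sizes for stochastic gradient descent (SGD), such as the diversity-adjusted and Polyak step sizes, use quantities that stochastic gradients do not reveal. We determine how much such knowledge can improve a worst-case guarantee. Fix a horizon and a standard class of smooth nonconvex, convex or strongly convex problems, with known constants, unrestricted dimension, and continuous sample gradients of bounded variance. We prove that the best worst-case expected error of any step size rule *equals* that of a random schedule drawn before the run. This holds even if the rule knows the objective and all future samples and may take arbitrary real steps. When the variance bound is positive, we prove the analogous identity for all first-order algorithms: the minimax error equals that of linear methods whose coefficients are drawn in advance. Rotation-invariant side information, such as exact function values or gradient diversity, does not lower it. The results lose no constant factor, but they are not constructive.

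## 1. Introduction

Much work on learning rates follows a two-stage plan. One first derives the step size that would be best if certain properties of the objective were known, and then estimates those properties during training. Yazdkhasti, Jiang and Stich [22] give a clear example. They minimize the smoothness bound on the next function value and obtain

$$\gamma_t=\frac{1}{LD_t},\qquad D_t=\frac{\mathbb E_\xi\|\nabla f(\mathbf x_t,\xi)\|^2}{\|\nabla f(\mathbf x_t)\|^2},\tag{1}$$

where $D_t$ is the gradient diversity. They describe this step size as optimal for smooth functions, and suggest that variants of it might give better rates for strongly convex ones.

The rule (1) optimizes one step of one upper bound. It also reads the norm of the true gradient, so the usual stochastic oracle lower bounds do not apply to it. A better rule might read more, such as the curvature, the distance to the solution, or the effect of the current step on all later ones. This raises a basic question about the first stage of the plan: *what is the best guarantee that any idealized step size can have?*

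We characterize this guarantee exactly for the standard smooth classes with bounded variance. Throughout, the horizon and the constants of the class are known, sample gradients are continuous, and the worst case ranges over all dimensions.

- **Step sizes (Theorem 1).** Choosing all step sizes in hindsight gives the same worst-case expected error as drawing them from one distribution before seeing the problem.
- **All algorithms (Theorem 2).** With a positive variance bound, no algorithm has a smaller worst-case expected error than the infimum over random linear methods. This covers Adam, clipping, quasi-Newton methods and exact line search. With exact gradients, we prove this for deterministic algorithms (Theorem 3).
- **What adaptivity provides (Corollary 4).** For step sizes in a compact set, the hindsight guarantee is the lower envelope of a one-parameter family of bias–variance bounds for random schedules. Across initial errors and noise levels, an adaptive rule can at best save the tuning of that parameter.

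Section 5 shows that the known constants, the randomness of the schedule and the unrestricted dimension are all needed.

## 2. Related Works

Idealized rules include Polyak's step size [11], the rule of Schaul et al. [16] for noisy quadratics, and the rule (1), which builds on the diversity measure of Yin et al. [23]. These works analyze individual rules. Our results bound all such rules at once.

Drori and Shamir [7] prove lower bounds for nonconvex SGD whose step sizes depend on the norms and inner products of observed vectors. Their bound is asymptotically tight up to a factor $2\sqrt2$. Grimmer and Shen [10] give exact worst cases for predetermined schedules with steps in $[0,1.5/L]$ on smooth convex problems, and an optimal schedule when the noise is large enough. We do not evaluate the optimal error. We show that hindsight and random schedules share it at every horizon and noise level.

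For gradient descent without noise, Ma and Chen [13] prove lower bounds for predetermined schedules. The preprint [24] beats the silver step size rate, and obtains the same complexity $O(\varepsilon^{-40/51})$ with deterministic adaptive steps and with randomized predetermined steps. The randomized rate is improved in [25]. The paper [24] is the closest precedent that we know for a link between adaptivity and randomization. Its two rate theorems concern a particular exponent, whereas Theorem 1 identifies the optimal values and allows noise and hindsight.

Methods with fixed coefficients are known to be exactly optimal for several noise-free problems. These include quadratics [14], smooth convex minimization [6, 12], and distance minimization under strong convexity [17]. Those proofs match an explicit method with an explicit lower bound. Drori and Taylor [8] convert certain guarantees for subspace searches into guarantees for fixed-step methods. Arjevani and Shamir [1] prove lower bounds under the *assumption* that the coefficients are oblivious to the function. Theorem 2 shows that, in our stochastic settings, random oblivious coefficients lose nothing. It is an analogue for optimization of the theorems of Smolyak and Bakhvalov [2] on linear nonadaptive recovery.

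Our proofs use several established ideas. Direct sums are a common way to defeat several step size regimes with one function [5]. Passing between random algorithms and random instances is Yao's principle [21]. The uniform law of large numbers that we need is Wald's argument [19]. Resisting oracles come from [15], random rotations were used for lower bounds in [4, 20], and the chain function in Appendix B.1 is that of [4] with different smooth building blocks.

## 3. Proposed Methods

This section defines the methods that we compare and explains where the random schedule comes from.

**Problem Setting.** An *instance* $P$ consists of a function $f:\mathbb R^d\to\mathbb R$ and a stochastic gradient $\mathbf g(\mathbf x,\xi)$. A run uses independent samples $\boldsymbol\xi=(\xi_0,\dots,\xi_{T-1})$. Fix $T\ge1$, $L,\Delta>0$ and $\sigma\ge0$.

**Assumption 1** *($L$-smooth) The gradient $\nabla f$ is $L$-Lipschitz.*

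**Assumption 2** *(Bounded variance) The map $\mathbf g$ is continuous in $\mathbf x$ and measurable in $\xi$. For all $\mathbf x$, we have $\mathbb E\,\mathbf g(\mathbf x,\xi)=\nabla f(\mathbf x)$ and $\mathbb E\|\mathbf g(\mathbf x,\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2$.*

**Assumption 3** *One of the following cases is fixed, together with its error measure $\ell_P$.*

- *(N) $f(\mathbf 0)-\inf f\le\Delta$, and $\ell_P(\mathbf x)=\|\nabla f(\mathbf x)\|^2$. No convexity is assumed, and we put $\mu=0$ in formulas.*
- *(C) $f$ is $\mu$-strongly convex, where $0\le\mu<L$, and has a minimizer with $\|\mathbf x^\star\|^2\le\Delta$. The error is $f(\mathbf x)-f^\star$, or $\|\nabla f(\mathbf x)\|^2$, or (if $\mu>0$) $\|\mathbf x-\mathbf x^\star\|^2$.*

We call these choices, including the constants and $T$, the *setting*. Let $\mathcal P=\mathcal P(\Delta,\sigma^2)$ be the class of instances that satisfy them, in all finite dimensions.

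A *linear method* is an array $c=(c_{t,s})_{0\le s<t\le T}$ of real numbers. Its iterates are

$$\mathbf x_0=\mathbf 0,\qquad \mathbf x_t=-\sum_{s<t}c_{t,s}\,\mathbf g(\mathbf x_s,\xi_s).\tag{2}$$

SGD with step sizes $\gamma\in\mathbb R^T$ is the case $c_{t,s}=\gamma_s$, and we identify $\gamma$ with this array. Write

$$e_P(c,\boldsymbol\xi)=\ell_P(\mathbf x_T),\qquad R_P(c)=\mathbb E\,e_P(c,\boldsymbol\xi).$$

For a nonempty closed set $\Gamma$ of arrays, define

$$V(\Gamma)=\inf_{\pi}\ \sup_{P\in\mathcal P}\ \mathbb E_{c\sim\pi}R_P(c),\qquad V_{\rm lin}=\inf_{\Gamma\text{ compact}}V(\Gamma),\tag{3}$$

where $\pi$ ranges over probability distributions on $\Gamma$. The distribution may depend on the setting, but not on the instance or the samples. For SGD we call it a *random schedule*.

A *hindsight rule* chooses $\gamma\in\Gamma$ from $P$, all of $\boldsymbol\xi$, and a random seed, measurably for each $P$. If zero steps are allowed, such a rule can also stop at the best iterate.

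An *algorithm with advice* queries points $\mathbf x_0,\dots,\mathbf x_{T-1}$ and outputs $\mathbf x_T$. Each $\mathbf x_t$ is an arbitrary measurable function of a random seed, the earlier answers $\mathbf g(\mathbf x_s,\xi_s)$, and the advice received so far. The advice at time $t$ is

$$A_t(P,\boldsymbol\xi,\mathbf x_0,\dots,\mathbf x_{t-1}).$$

It must be measurable for each $P$ and invariant under rotations:

$$A_t(QP,\boldsymbol\xi,Q\mathbf x_0,\dots,Q\mathbf x_{t-1})=A_t(P,\boldsymbol\xi,\mathbf x_0,\dots,\mathbf x_{t-1})\quad\text{for all orthogonal }Q.\tag{4}$$

Here $QP$ has objective $f(Q^\top\mathbf x)$ and stochastic gradient $Q\mathbf g(Q^\top\mathbf x,\xi)$. Function values, the diversity $D_t$ and exact line search steps along the sampled gradient are all valid advice. The algorithm itself need not be invariant, so coordinate-wise methods are included.

**Schedule Derivation.** Given instances $P_1,\dots,P_m$ and weights $w_j>0$, define their direct sum $P=\bigoplus_j w_jP_j$ on the product space by

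$$f(\mathbf x)=\sum_j w_jf_j\!\left(\frac{\mathbf x^j}{\sqrt{w_j}}\right),\qquad \mathbf g(\mathbf x,\xi)=\left(\sqrt{w_j}\,\mathbf g_j\!\left(\frac{\mathbf x^j}{\sqrt{w_j}},\xi^j\right)\right)_{j},$$

with independent $\xi^1,\dots,\xi^m$. The scaling preserves $L$ and $\mu$. Function gaps, squared distances, squared gradient norms and variances all add with the weights $w_j$. Hence

$$P_j\in\mathcal P(\Delta_j,\sigma_j^2)\text{ for all }j\quad\Longrightarrow\quad P\in\mathcal P\Big(\sum_jw_j\Delta_j,\ \sum_jw_j\sigma_j^2\Big).\tag{5}$$

By induction on $t$, block $j$ of the iterate (2) on $P$ is $\sqrt{w_j}$ times the iterate on $P_j$. Therefore

$$e_P(c,\boldsymbol\xi)=\sum_jw_j\,e_{P_j}(c,\boldsymbol\xi^j).\tag{6}$$

When the weights sum to one, a *distribution* over instances thus acts like a *single* instance of the same class. A rule may know this instance completely, but it must use the same step sizes in every block. The minimax theorem turns this observation into a random schedule. Taking many independent copies of each block then removes the benefit of knowing the samples.

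**Discussion.** Two further difficulties arise. Step sizes and coefficients range over noncompact sets, where the minimax equality can fail. General algorithms can also leave the span of their gradients and query arbitrarily distant points. We force bounded coefficients by adding a block of small weight. For general algorithms, we also hide the instance by a rotation and modify it far from the origin. The modified instance stays in the same class, which is why no constant factor is lost.

## 4. Convergence Rate

Each result holds in every setting of Assumptions 1–3, subject to the conditions that it states. The proofs are in the appendices.

**Theorem 1** *Let $\Gamma\subseteq\mathbb R^T$ be any nonempty closed set of step size sequences, and let $\sigma\ge0$.*

*(a) Some random schedule $\pi^\star$ on $\Gamma$ has expected error at most $V(\Gamma)$ on every instance in $\mathcal P$.*

*(b) For every $v<V(\Gamma)$ and $\delta>0$, there is an instance $P\in\mathcal P$ such that*

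$$\Pr\big[\,e_P(\gamma,\boldsymbol\xi)\ge v\ \text{ for all }\gamma\in\Gamma\,\big]\ge1-\delta.$$

*Consequently $\pi^\star$ is minimax optimal among all hindsight rules, and*

$$\sup_{P\in\mathcal P}\ \mathbb E\inf_{\gamma\in\Gamma}e_P(\gamma,\boldsymbol\xi)\;=\;\min_{\pi}\ \sup_{P\in\mathcal P}\ \mathbb E_{\gamma\sim\pi}R_P(\gamma).\tag{7}$$

**Theorem 2** *Let $\sigma>0$. For every $v<V_{\rm lin}$ and $\delta>0$ there is $N_0$ with the following property. In each dimension $N\ge N_0$, every algorithm with advice has an instance $P\in\mathcal P$ on $\mathbb R^N$ for which*

$$\Pr[\ell_P(\mathbf x_T)\ge v]\ge1-\delta.$$

*Consequently, with or without advice,*

$$\lim_{N\to\infty}\ \inf_{\text{algorithms}}\ \sup_{P\in\mathcal P\text{ on }\mathbb R^N}\mathbb E\,\ell_P(\mathbf x_T)=V_{\rm lin}.\tag{8}$$

**Theorem 3** *Let $\sigma=0$ and $N\ge2T+3$. Every deterministic algorithm that makes $T$ queries to $(f,\nabla f)$, and has no other advice, has error at least $V_{\rm lin}$ on some instance in $\mathcal P$ on $\mathbb R^N$.*

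**Corollary 4** *Let $\Gamma$ be compact, and write $V(\Delta,\sigma^2)$ for $V(\Gamma)$ on the class $\mathcal P(\Delta,\sigma^2)$. For each ratio $r>0$, there are $a_r,b_r\ge0$ and a distribution $\pi_r$ on $\Gamma$ such that*

$$\mathbb E_{c\sim\pi_r}R_P(c)\le a_r\Delta+b_r\sigma^2\qquad\text{for all }\Delta,\sigma>0\text{ and }P\in\mathcal P(\Delta,\sigma^2).$$

*The right-hand side equals $V(\Delta,\sigma^2)$ whenever $\sigma^2/\Delta=r$.*

These results can be used in two directions. A lower bound for random schedules on $\mathcal P$ holds, with the same constant, for every idealized step size. In particular, no variant of (1) can improve on the best tuned random schedule, in either the nonconvex or the strongly convex case.

In the other direction, suppose that some rule reaches error $\varepsilon$ with probability at least $1\%$ on every instance, using any information at all. By Theorem 1, some random schedule then has *expected* error at most $\varepsilon$ after the same number of steps. For $\sigma>0$, Theorem 2 similarly turns an algorithm with advice into a random linear method, up to an arbitrarily small additive error.

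## 5. Examples

We give three analytic examples that show the limits of Theorem 1.

### 5.1. The Constants Must Be Known

Consider the rule (1) in case (N), with $\gamma_t=0$ at stationary points. Let $\psi(u)=u^2/(u+\sigma^2)$, with $\psi(0)=0$. The descent inequality used in [22] gives

$$\mathbb E f(\mathbf x_{t+1})\le\mathbb E f(\mathbf x_t)-\frac1{2L}\,\mathbb E\,\psi\big(\|\nabla f(\mathbf x_t)\|^2\big).$$

Stop at a uniformly random time in $\{0,\dots,T-1\}$, and let $\bar u$ be the expected error. Since $\psi$ is convex, summing gives $\psi(\bar u)\le 2L\Delta/T$. Therefore

$$\bar u\le\frac{2L\Delta}{T}+\sigma\sqrt{\frac{2L\Delta}{T}}.\tag{9}$$

One rule satisfies (9) for all $\Delta$ and $\sigma$. No single random schedule does, even if (9) is relaxed by a factor smaller than $T$.

To see this, take $f(x)=Lx^2/2$ with additive noise $\pm1$. This instance lies in $\mathcal P(\Delta,1)$ for every $\Delta>0$, so the schedule would need expected error zero on it. If $\gamma_t$ is the last nonzero step, the expected error is at least $L^2\gamma_t^2$. Hence all steps vanish almost surely. On a noise-free quadratic with curvature $L$ and initial gap $\Delta$, the error is then $2L\Delta$, which is $T$ times the bound (9).

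### 5.2. The Schedule Must Be Random

Theorem 1 of [7] implies that every deterministic schedule has a noise-free, $2$-smooth instance with initial gap at most $1$ and $|f'(x_T)|\ge1/2$. After rescaling, every deterministic schedule has worst-case error at least $L\Delta/8$ in case (N). By (9) and our Theorem 1, the value $V([0,1/L]^T)$ tends to zero as $T$ grows.

### 5.3. The Dimension Cannot Be Fixed

Take case (C) with $\sigma=0$ and $\Gamma=[0,\infty)^T$. In dimension one, a single step chosen in hindsight reaches a minimizer. However, $V(\Gamma)>0$ by Lemma 6 below. The quadratic in that lemma is an equally weighted direct sum of one-dimensional instances in $\mathcal P$. By (6), every random schedule therefore has worst-case error bounded away from zero already in dimension one.

## 6. Conclusion

On the standard smooth classes, with known constants and unrestricted dimension, hindsight step sizes and random schedules have the same worst-case expected error. With a positive variance bound, the same relation holds between all first-order algorithms and random linear methods. In these settings, the worst-case benefit of a rule such as (1) is that it removes tuning.

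Several questions remain. We do not construct $\pi^\star$ or bound the dimension needed in Theorems 1 and 2. We do not prove (8) for randomized algorithms with exact gradients. Our schedules carry a guarantee in expectation at one horizon, so adaptivity may still help with anytime or high-probability guarantees. Finally, we do not cover classes that violate (5), such as finite sums with a fixed number of terms or functions with a Lipschitz Hessian.

## Appendix A. Proofs for Step Size Rules

We normalize $f(\mathbf 0)=0$. Errors are nonnegative, so in each lower bound we may assume $v>0$.

Every instance satisfies $\|\nabla f(\mathbf x)\|\le G+L\|\mathbf x\|$, where $G=\sqrt{2L\Delta}$ in case (N) and $G=L\sqrt\Delta$ in case (C). Hence

$$\mathbb E\|\mathbf g(\mathbf x_t,\xi_t)\|^2\le2G^2+2L^2\,\mathbb E\|\mathbf x_t\|^2+\sigma^2.$$

Each error measure grows at most quadratically. By induction in (2), $R_P(c)$ is therefore bounded uniformly over $P\in\mathcal P$ and $c$ in a compact set. The error $e_P(c,\boldsymbol\xi)$ is continuous in $c$, so $R_P$ is lower semicontinuous by Fatou's lemma.

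We use the following minimax theorem [9]. Let $X$ be a compact Hausdorff space, $Y$ a set, and $\varphi:X\times Y\to\mathbb R$ lower semicontinuous in $x$. Suppose that every convex combination of two functions $\varphi(x_1,\cdot),\varphi(x_2,\cdot)$ dominates some $\varphi(x,\cdot)$. Suppose also that every convex combination of two functions $\varphi(\cdot,y_1),\varphi(\cdot,y_2)$ is dominated by some $\varphi(\cdot,y)$. Then

$$\min_x\sup_y\varphi=\sup_y\min_x\varphi.$$

**Lemma 5** *Let $\Gamma$ be a nonempty compact set of arrays. Then*

$$V(\Gamma)=\sup_{P\in\mathcal P}\min_{c\in\Gamma}R_P(c).\tag{10}$$

*Moreover, for every $v<V(\Gamma)$ and $\delta>0$, some $P\in\mathcal P$ satisfies $\Pr[\min_{c\in\Gamma}e_P(c,\boldsymbol\xi)>v]\ge1-\delta$.*

**Proof** Let $X$ be the set of distributions on $\Gamma$, which is compact in the weak topology. Let $Y=\mathcal P$ and $\varphi(\pi,P)=\int R_P\,d\pi$. This function is finite, affine in $\pi$, and lower semicontinuous in $\pi$. By (5) and (6), for $0<w<1$ the instance $wP_1\oplus(1-w)P_2$ lies in $\mathcal P$ and has expected error $wR_{P_1}+(1-w)R_{P_2}$. The minimax theorem applies. Since $\min_\pi\int R_P\,d\pi=\min_cR_P(c)$, it gives (10).

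Now choose $P_1$ with $\min_cR_{P_1}(c)>v$. As a neighborhood $U$ of $c$ in $\Gamma$ shrinks, $\inf_{c'\in U}e_{P_1}(c',\boldsymbol\xi)$ increases to $e_{P_1}(c,\boldsymbol\xi)$. By monotone convergence, each $c$ has a neighborhood $U$ with

$$\mathbb E\inf_{c'\in U}e_{P_1}(c',\boldsymbol\xi)>v.$$

Cover $\Gamma$ by finitely many such sets $U_1,\dots,U_k$. Let $P$ be the direct sum of $m$ copies of $P_1$ with weights $1/m$. Then $P\in\mathcal P$, and (6) gives

$$\min_{c\in\Gamma}e_P(c,\boldsymbol\xi)\ge\min_{i\le k}\ \frac1m\sum_{j=1}^m\ \inf_{c\in U_i}e_{P_1}(c,\boldsymbol\xi^j).$$

By the law of large numbers, all $k$ averages exceed $v$ with probability tending to one as $m\to\infty$. ■

**Lemma 6** *There is a noise-free instance $P_{\rm q}\in\mathcal P$ whose SGD error $e_{\rm q}(\gamma)$ has compact sublevel sets in $\mathbb R^T$ and a positive minimum.*

**Proof** Take distinct $\lambda_0,\dots,\lambda_T\in(\mu,L)$, and let $f(\mathbf x)=\frac12\sum_{i=0}^T\lambda_i(x_i-\theta)^2$. Choose $\theta>0$ small enough for Assumption 3. Each of the error measures is a combination, with positive coefficients, of the numbers $p_\gamma(\lambda_i)^2$, where

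$$p_\gamma(\lambda)=\prod_{t<T}(1-\gamma_t\lambda).$$

On a sublevel set, $p_\gamma$ is bounded at $T+1$ points, so its coefficients are bounded. These are also the coefficients of the monic polynomial $\prod_t(z-\gamma_t)$, whose roots $\gamma_t$ are therefore bounded. Sublevel sets are closed by continuity, so they are compact and the minimum is attained. The minimum is positive because $p_\gamma$ has at most $T$ roots. ■

**Proof** [Proof of Theorem 1]

(a) Take distributions $\pi_k$ that approach the infimum in (3). The numbers $\int e_{\rm q}\,d\pi_k$ are bounded, so the sequence is tight by Lemma 6. By Prokhorov's theorem [3], a subsequence converges weakly to a distribution $\pi^\star$ on the closed set $\Gamma$. Each $R_P$ is nonnegative and lower semicontinuous. Along this subsequence,

$$\int R_P\,d\pi^\star\le\liminf_k\int R_P\,d\pi_k\le V(\Gamma).$$

(b) Write $v=(1-w)v'$ with $0<w<1$ and $v'<V(\Gamma)$. By Lemma 6, there is a nonempty compact $\Gamma'\subseteq\Gamma$ such that $w\,e_{\rm q}(\gamma)\ge v$ on $\Gamma\setminus\Gamma'$. Since $V(\Gamma')\ge V(\Gamma)>v'$, Lemma 5 gives $P'\in\mathcal P$ for which $\min_{\Gamma'}e_{P'}>v'$ with probability at least $1-\delta$.

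Let $P=(1-w)P'\oplus wP_{\rm q}$. On this event, the first block in (6) contributes at least $v$ for $\gamma\in\Gamma'$. The second block contributes at least $v$ for every other $\gamma\in\Gamma$.

Part (a) gives "$\le$" in (7). Part (b) bounds the left side of (7) below by $(1-\delta)v$, which gives "$\ge$". ■

**Proof** [Proof of Corollary 4]

By (5), (6) and (10), the function $V(\Delta,\sigma^2)$ is positively homogeneous and superadditive on the open positive quadrant. It is finite, and hence concave. Let $(a_r,b_r)$ be a supergradient at $(1,r)$. Homogeneity implies

$$V(\Delta,\sigma^2)\le a_r\Delta+b_r\sigma^2,$$

with equality on the ray $\sigma^2=r\Delta$. Since $V\ge0$, we have $a_r,b_r\ge0$.

Apply the minimax theorem to $\int R_P\,d\pi-a_r\Delta-b_r\sigma^2$, with $Y$ the set of triples $(P,\Delta,\sigma^2)$ such that $P\in\mathcal P(\Delta,\sigma^2)$. Its hypotheses again follow from (5) and (6). The sup-min is at most zero by (10), so some $\pi_r$ makes the supremum at most zero. ■

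## Appendix B. Proofs for General Algorithms

For an instance $P$ on $\mathbb R^d$, write $\mathbf h(\mathbf y,\xi)=\mathbf g(\mathbf y,\xi)-\mu\mathbf y$.

### B.1. Making Distant Queries Useless

Fix a smooth nondecreasing function $\tau$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. We need two auxiliary constructions.

*Slow cutoffs.* For $a\ge1$ and $0<\beta\le1$, let $\chi(\mathbf x)=1-\tau(\theta\log(\|\mathbf x\|/a))$. For small enough $\theta=\theta(\beta)>0$,

$$\|\nabla\chi(\mathbf x)\|\le\beta/\|\mathbf x\|,\qquad\|\nabla^2\chi(\mathbf x)\|\le\beta/\|\mathbf x\|^2.$$

The function equals $1$ for $\|\mathbf x\|\le a$ and $0$ for $\|\mathbf x\|\ge ae^{1/\theta}$. We call these its inner and outer radii. Neither depends on the dimension.

Suppose that $\phi$ is $K$-smooth, $\phi(\mathbf 0)=0$ and $\|\nabla\phi(\mathbf 0)\|\le G$. For $\|\mathbf x\|\ge1$ we have $\|\nabla\phi\|\le(G+K)\|\mathbf x\|$ and $|\phi|\le(G+K)\|\mathbf x\|^2$. The product rule for the almost everywhere defined Hessian then shows that

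$$\chi\phi\ \text{ is }\ \big(K+3\beta(G+K)\big)\text{-smooth}.\tag{11}$$

*A chain.* Let $\Phi(s)=2+\arctan s$. For $\mathbf z\in\mathbb R^{T+1}$, with the convention $z_0=1$, put

$$H(\mathbf z)=\sum_{k=1}^{T+1}\big[4+\tau(-z_{k-1})\Phi(-z_k)-\tau(z_{k-1})\Phi(z_k)\big].$$

This function is nonnegative and bounded, with bounded first and second derivatives. Its partial derivatives are

$$\partial_kH=-\tau(-z_{k-1})\Phi'(-z_k)-\tau(z_{k-1})\Phi'(z_k)-\tau'(-z_k)\Phi(-z_{k+1})-\tau'(z_k)\Phi(z_{k+1}),$$

where the last two terms are absent for $k=T+1$. Every term is nonpositive, and we obtain two properties.

- (H1) If $k\ge2$ and $|z_{k-1}|,|z_k|\le1/2$, then $\partial_kH(\mathbf z)=0$.
- (H2) If $|z_{T+1}|<1$, then the first $k$ with $|z_k|<1$ satisfies $\partial_kH(\mathbf z)\le-1/2$.

**Lemma 7** *Let $0<v<v'$. There are $B,\rho>0$, depending only on $v$, $v'$ and the setting, with the following property. For every $P\in\mathcal P$ on $\mathbb R^d$ and every $N\ge d+T+1$, there is an instance $\tilde P\in\mathcal P$ on $\mathbb R^N$, with the same samples, that satisfies (a) and (b). Here $\mathbf x=(\mathbf y,\mathbf z,\mathbf u)$ with $\mathbf y\in\mathbb R^d$ and $\mathbf z\in\mathbb R^{T+1}$.*

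*(a) The stochastic gradient satisfies*

$$\tilde{\mathbf g}(\mathbf x,\xi)\in\operatorname{span}\big\{\mathbf x,\ (\mathbf h(\mathbf y,\xi),\mathbf 0,\mathbf 0),\ (\mathbf 0,\nabla H(\mathbf z/\rho),\mathbf 0)\big\}.$$

*If $\|\mathbf x\|\ge B$, it is a multiple of $\mathbf x$.*

*(b) If $\ell_{\tilde P}(\mathbf x)<v$, then $\|\mathbf x\|<B$, and either $\ell_P(\mathbf y)<v'$ or $|z_{T+1}|\ge\rho$.*

**Proof** *Case (C).* The chain is not needed, and we take $\rho=1$. Put $\lambda=(L+\mu)/2$, $M=(L-\mu)/2$, and

$$F(\mathbf x)=f(\mathbf y)+\frac\mu2\big(\|\mathbf z\|^2+\|\mathbf u\|^2\big),\qquad F_\eta(\mathbf x)=(1-\eta)F(\mathbf x)+\frac{\eta\lambda}2\|\mathbf x\|^2.$$

The function $F$ has a minimizer with $\|\mathbf x^\star\|^2\le\Delta$, and its error at $\mathbf x$ is at least $\ell_P(\mathbf y)$. Let $\mathbf x_\eta$ minimize $F_\eta$. From $F_\eta(\mathbf x_\eta)\le F_\eta(\mathbf x^\star)$ and $F(\mathbf x_\eta)\ge F(\mathbf x^\star)$ we get $\|\mathbf x_\eta\|\le\|\mathbf x^\star\|$. Furthermore,

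$$\begin{aligned}
F_\eta(\mathbf x)-F_\eta^\star&\ge(1-\eta)(F(\mathbf x)-F^\star)-\eta\lambda\Delta/2,\\
\|\nabla F_\eta(\mathbf x)\|&\ge(1-\eta)\|\nabla F(\mathbf x)\|-\eta\lambda\sqrt\Delta,\\
\|\mathbf x_\eta-\mathbf x^\star\|&\le\eta\lambda\sqrt\Delta/\mu\qquad(\mu>0).
\end{aligned}$$

The first line uses $F_\eta^\star\le F_\eta(\mathbf x^\star)$. The second uses $\langle\nabla F(\mathbf x),\mathbf x\rangle\ge\langle\nabla F(\mathbf x),\mathbf x^\star\rangle$. The third uses $\nabla F_\eta(\mathbf x^\star)=\eta\lambda\mathbf x^\star$. We can therefore fix $\eta\in(0,1)$, independently of $P$, so that error below $v$ for $F_\eta$ implies $\ell_P(\mathbf y)<v'$.

The function $\phi=F_\eta-\frac\lambda2\|\cdot\|^2$ is $(1-\eta)M$-smooth. Define

$$\tilde f=\frac\lambda2\|\cdot\|^2+\chi\phi.$$

By (11), we can choose $\beta$ so that $\chi\phi$ is $(1-\eta/2)M$-smooth for every inner radius $a\ge1$. Then $\tilde f$ is $L$-smooth and $(\mu+\eta M/2)$-strongly convex. It equals $F_\eta$ on $\|\mathbf x\|\le a$, so its minimizer is $\mathbf x_\eta$ when $a>\sqrt\Delta$. By strong convexity, we can take $a$ so large that the error of $\tilde f$ is at least $v$ whenever $\|\mathbf x\|\ge a$. Let $B$ be the outer radius. This proves (b).

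Set

$$\tilde{\mathbf g}(\mathbf x,\xi)=\nabla\tilde f(\mathbf x)+(1-\eta)\chi(\mathbf x)\big(\mathbf g(\mathbf y,\xi)-\nabla f(\mathbf y),\mathbf 0,\mathbf 0\big).\tag{12}$$

It satisfies Assumption 2. Since $\nabla\chi(\mathbf x)$ is a multiple of $\mathbf x$, the vector (12) equals $(1-\eta)\chi(\mathbf x)(\mathbf h(\mathbf y,\xi),\mathbf 0,\mathbf 0)$ plus a multiple of $\mathbf x$. This proves (a).

*Case (N).* Cutting off $f$ could create new stationary points, and the chain prevents this. Fix $\eta\in(0,1)$ with $(1-\eta)\sqrt{v'}>\sqrt v$. Put $H_\rho(\mathbf z)=4\sqrt v\,\rho H(\mathbf z/\rho)$, with $\rho$ so large that $H_\rho$ is $(\eta L/2)$-smooth. Let $A$ bound both $H_\rho$ and $\|\nabla H_\rho\|$.

Take cutoffs $\chi_1,\dots,\chi_4$ with the same $\beta$ and inner radii $a_1<\dots<a_4$, each exceeding the outer radius of the previous cutoff. Let $B$ be the outer radius of $\chi_4$. Define

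$$\tilde f(\mathbf x)=(1-\eta)\chi_2(\mathbf x)f(\mathbf y)+(\chi_4-\chi_1)(\mathbf x)H_\rho(\mathbf z)+(2A+\sqrt v)\big(1-\chi_3(\mathbf x)\big)\|\mathbf x\|.$$

Define $\tilde{\mathbf g}$ by (12) with $\chi=\chi_2$. Assumption 2 and property (a) hold as before.

Below, the constants in $O(\cdot)$ depend only on $L,G,A,\rho,v$. We have $\tilde f(\mathbf 0)=0$ and $\tilde f\ge-\Delta$. By (11) and the product rule, the smoothness constant of $\tilde f$ is at most

$$(1-\eta)L+\eta L/2+O(\beta+1/a_1).$$

This is at most $L$ for small $\beta$ and large $a_1$, so $\tilde P\in\mathcal P$. We check (b) in three regions, decreasing $\beta$ and increasing $a_1$ as needed.

1. Suppose $\|\mathbf x\|\le a_2$. Then $\nabla_{\mathbf y}\tilde f$ differs from $(1-\eta)\nabla f(\mathbf y)$ by at most $A\beta$. Hence $\|\nabla\tilde f\|^2<v$ implies $\|\nabla f(\mathbf y)\|^2<v'$.

2. Suppose $a_2\le\|\mathbf x\|\le a_4$ and $|z_{T+1}|<\rho$. Here $\chi_4-\chi_1=1$. By (H2), some $k$ has $|z_k|<\rho$ and $|\partial_kH_\rho|\ge2\sqrt v$. Since $|\partial_{z_k}\chi_i|\le\beta\rho/\|\mathbf x\|^2$ and $|f(\mathbf y)|\le(G+L)\|\mathbf x\|^2$, the other two terms contribute $O(\beta+1/a_1)$ to $\partial_{z_k}\tilde f$. Hence $\|\nabla\tilde f\|\ge\sqrt v$.

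3. Suppose $\|\mathbf x\|\ge a_4$. Then $\tilde f=\chi_4H_\rho+(2A+\sqrt v)\|\mathbf x\|$. The gradient of the first term has norm at most $2A$, so $\|\nabla\tilde f\|\ge\sqrt v$.

None of the choices depended on $P$, $d$ or $N$. ■

### B.2. Stochastic Gradients

**Proof** [Proof of Theorem 2]

Choose $v'$, $v''$ and $w\in(0,1)$ such that

$$v<v'<(1-w)v'',\qquad v''<V_{\rm lin}.$$

Take $B$ and $\rho$ from Lemma 7, and put $C=2B/(\sigma\sqrt w)$. Note that $C$ is fixed before any instance is chosen.

*Step 1: an instance that is hard for perturbed linear methods.* Consider the recursion

$$\mathbf y_t=\sum_{s<t}b_{t,s}\,\mathbf h(\mathbf y_s,\xi_s)+\mathbf p_t,\qquad t=0,\dots,T,\qquad |b_{t,s}|\le C.\tag{13}$$

When all $\mathbf p_t$ vanish, substituting $\mathbf h=\mathbf g-\mu\mathbf y$ shows inductively that this is a linear method. Its array is a polynomial function of $b$ that does not depend on the instance. These arrays form a compact set $\Gamma$, and $V(\Gamma)\ge V_{\rm lin}>v''$. Lemma 5 gives $P'\in\mathcal P$ on which all of them have error above $v''$, with probability at least $1-\delta/4$.

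Let $Z\in\mathcal P$ have objective $\frac\mu2\|\cdot\|^2$ on $\mathbb R^m$ and additive noise $\boldsymbol\zeta$ uniform on $\{\pm\sigma\mathbf e_1,\dots,\pm\sigma\mathbf e_m\}$. For large $m$, the noise vectors $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_{T-1}$ are orthogonal with probability at least $1-\delta/4$.

Put $P=(1-w)P'\oplus wZ$, and let $d$ be its dimension. The second block of $\mathbf h(\mathbf y,\xi_s)$ is $\sqrt w\,\boldsymbol\zeta_s$, whatever $\mathbf y$ is. When the noise vectors are orthogonal, all points $\mathbf y_s$ and all real $b_s$ therefore satisfy

$$\Big\|\sum_sb_s\mathbf h(\mathbf y_s,\xi_s)\Big\|\ge\sigma\sqrt w\,\max_s|b_s|.\tag{14}$$

Let $\mathcal G_\varepsilon$ be the event that the noise vectors are orthogonal and that every sequence (13) on $P$ with $\max_t\|\mathbf p_t\|\le\varepsilon$ has $\ell_P(\mathbf y_T)>v'$. By (6), $\Pr(\mathcal G_0)\ge1-\delta/2$.

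For fixed samples, $\ell_P(\mathbf y_T)$ is continuous in $(b,\mathbf p)$, and $b$ ranges over a compact set. Thus $\mathcal G_\varepsilon$ increases to $\mathcal G_0$ as $\varepsilon\downarrow0$. Fix $0<\varepsilon\le\min\{B,\rho/2\}$ with

$$\Pr(\mathcal G_\varepsilon)\ge1-3\delta/4.$$

*Step 2: a random rotation.* Let $\tilde P$ be the instance on $\mathbb R^N$ given by Lemma 7. Run the algorithm on $Q\tilde P$, where $Q$ is an independent, uniformly random orthogonal matrix. Write

$$\bar{\mathbf x}_t=Q^\top\mathbf x_t=(\mathbf y_t,\mathbf z_t,\mathbf u_t),\qquad\bar{\mathbf g}_t=\tilde{\mathbf g}(\bar{\mathbf x}_t,\xi_t).$$

The algorithm receives $Q\bar{\mathbf g}_t$. By (4), its advice is a function of $\boldsymbol\xi$ and the earlier $\bar{\mathbf x}_s$. Condition on $\boldsymbol\xi$ and the seed. The run then accesses $Q$ only through the successive products $Q^\top\mathbf x_t$ and $Q\bar{\mathbf g}_t$, each applied to a vector determined by earlier products.

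Let $W_t=\operatorname{span}\{\bar{\mathbf x}_s,\bar{\mathbf g}_s:s<t\}$. Given the products before time $t$, the matrix $Q$ is known on $W_t$ and is a uniformly random isometry from $W_t^\perp$ to $(QW_t)^\perp$. This follows by induction. A new product reveals the image or preimage of at most one more known unit vector, and leaves a uniform isometry between the remaining complements.

Consequently $\bar{\mathbf x}_t\in W_t+\mathbb R\mathbf w_t$, where $\mathbf w_t$ is the normalized component of $\bar{\mathbf x}_t$ orthogonal to $W_t$. It is zero if $\mathbf x_t\in QW_t$, and otherwise it is conditionally uniform on the unit sphere of $W_t^\perp$. The nonzero $\mathbf w_t$ are orthonormal.

Let $\Pi$ be the projection onto the $(\mathbf y,\mathbf z)$ coordinates, and put $\Theta^2=\sum_{t=0}^T\|\Pi\mathbf w_t\|^2$. Since $\dim W_t\le2T$,

$$\mathbb E\,\Theta^2\le\frac{(T+1)(d+T+1)}{N-2T}.$$

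By Markov's inequality there is $N_0$, independent of the algorithm, such that $\Pr[\Theta>\varepsilon/(2B)]\le\delta/4$ for $N\ge N_0$. From now on, assume that $\mathcal G_\varepsilon$ holds and $\Theta\le\varepsilon/(2B)\le1/2$. This has probability at least $1-\delta$.

*Step 3: the run has the form (13).* Call a time $t$ *near* if $\|\bar{\mathbf x}_t\|<B$. By Lemma 7(a) and induction on $t$, there are real coefficients and a vector $\mathbf q_t\in\operatorname{span}\{\mathbf w_0,\dots,\mathbf w_t\}$ with

$$\bar{\mathbf x}_t=\mathbf q_t+\sum_{s<t,\ s\text{ near}}\big(b_{t,s}\mathbf h(\mathbf y_s,\xi_s),\ b'_{t,s}\nabla H(\mathbf z_s/\rho),\ \mathbf 0\big).\tag{15}$$

Cauchy–Schwarz gives $\|\Pi\mathbf q_t\|\le\Theta\|\mathbf q_t\|$. Also $(I-\Pi)\mathbf q_t=(I-\Pi)\bar{\mathbf x}_t$. At a near time we therefore have $\|\mathbf q_t\|\le B+\|\mathbf q_t\|/2$, and so

$$\|\Pi\mathbf q_t\|\le2B\Theta\le\varepsilon.$$

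Consider the $\mathbf y$ block of (15) at a near time, and let $\mathbf p_t$ be the $\mathbf y$ block of $\mathbf q_t$. The sum in this block has norm at most $B+\varepsilon\le2B$. By (14), $|b_{t,s}|\le C$.

At every time that is not near, replace $\mathbf y_t$, $\mathbf p_t$ and all coefficients $b$ involving that time by zero. This changes no equation at a near time, and the resulting sequence satisfies (13). If $T$ is near, the event $\mathcal G_\varepsilon$ gives $\ell_P(\mathbf y_T)>v'$.

For the $\mathbf z$ block, we claim that $|(\mathbf z_t)_k|\le\rho/2$ whenever $t$ is near and $k>t$. Suppose that this holds at all earlier near times $s$. For $k>t$ we have $k-1>s$, so (H1) gives $\partial_kH(\mathbf z_s/\rho)=0$. By (15), $|(\mathbf z_t)_k|\le\|\Pi\mathbf q_t\|\le\rho/2$, which proves the claim.

Thus either $T$ is not near, or both $\ell_P(\mathbf y_T)>v'$ and $|(\mathbf z_T)_{T+1}|<\rho$. In both cases, Lemma 7(b) gives

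$$\ell_{Q\tilde P}(\mathbf x_T)=\ell_{\tilde P}(\bar{\mathbf x}_T)\ge v.$$

This holds with probability at least $1-\delta$ over $Q$, the samples and the seed. By Fubini's theorem, it holds with that probability for some fixed $Q$, and $Q\tilde P\in\mathcal P$.

The minimax error in dimension $N\ge N_0$ is therefore at least $(1-\delta)v$. It is at most $V_{\rm lin}$ in every dimension, because random linear methods are algorithms. This proves (8). ■

### B.3. Exact Gradients

Without noise, (14) is not available to bound the coefficients. We instead pass to a limit that is hard for all arrays.

**Proof** [Proof of Theorem 3]

By (10), for each integer $k\ge1$ there is a function $f_k$ in the class on which every array with entries in $[-k,k]$ has error at least $V_{\rm lin}-1/k$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and let $\mathcal H$ be the ultraproduct of the domains [18]. Its elements are bounded sequences $[\mathbf y_k]$, modulo those of norm zero, with inner product $\lim_{\mathcal U}\langle\mathbf y_k,\mathbf y'_k\rangle$. Define

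$$f([\mathbf y_k])=\lim_{\mathcal U}f_k(\mathbf y_k),\qquad\nabla f([\mathbf y_k])=[\nabla f_k(\mathbf y_k)].$$

These maps are well defined because $f_k(\mathbf 0)=0$, $\|\nabla f_k(\mathbf 0)\|\le G$, and each $f_k$ is $L$-smooth. The smoothness inequalities pass to the limit, so the second map is the gradient of the first and is $L$-Lipschitz.

In case (N), $f\ge-\Delta$. In case (C), $f$ is $\mu$-strongly convex with minimizer $\mathbf y^\star=[\mathbf x_k^\star]$, and $\|\mathbf y^\star\|^2\le\Delta$. For a fixed array, both the recursion (2) and the error commute with the limit. Hence *every* linear method has error at least $V_{\rm lin}$ on $f$.

We now answer the algorithm's queries while building a subspace $S\subset\mathcal H$ and a linear isometry $J:S\to\mathbb R^N$, starting from $S=\{\mathbf 0\}$. When the algorithm produces $\mathbf x_t$, for $t=0,\dots,T$, set

$$\mathbf y_t=J^\top\mathbf x_t,\qquad\mathbf h_t=\nabla f(\mathbf y_t)-\mu\mathbf y_t.$$

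Enlarge $S$ to contain $\mathbf h_t$. If this adds a direction orthogonal to the old $S$, map it to a direction orthogonal to the old range of $J$ and to $\mathbf x_0,\dots,\mathbf x_t$. For $t<T$, return the value and gradient

$$f(\mathbf y_t)+\frac\mu2\big(\|\mathbf x_t\|^2-\|\mathbf y_t\|^2\big),\qquad\mu\mathbf x_t+J\mathbf h_t.$$

In case (C), finally enlarge $S$ in the same way to contain $\mathbf y^\star$. There are $T+1$ points and at most $T+2$ added directions, so $N\ge2T+3$ suffices.

With the final $J$, define

$$F(\mathbf x)=f(J^\top\mathbf x)+\frac\mu2\|(I-JJ^\top)\mathbf x\|^2.$$

This function lies in the class. Later directions are orthogonal to earlier points, so $J^\top\mathbf x_t=\mathbf y_t$ still holds. Moreover $\nabla f(\mathbf y_t)\in S$ for all $t\le T$. It follows that all answers were values and gradients of $F$, and that the error of $F$ at $\mathbf x_T$ is at least the error of $f$ at $\mathbf y_T$.

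Finally, $\mathbf y_t\in\operatorname{span}\{\mathbf h_s:s<t\}$. By induction, $\mathbf y_t\in\operatorname{span}\{\nabla f(\mathbf y_s):s<t\}$. The points $\mathbf y_t$ are therefore the iterates of a linear method on $f$, and the error at $\mathbf y_T$ is at least $V_{\rm lin}$. ■
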